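# A short derivation of the standard error of a special density estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Albers and Schaafsma [1] proved that the quantile density estimate $b_n(p)$ of De Bruin *et al.* [4] is asymptotically normal, at rate $n^{-1/4}$, if $0<p<1$ and the quantile density $b$ has a bounded derivative. This note gives a shorter and more elementary proof. It needs only that $b$ exists near $p$ and satisfies a Lipschitz condition at $p$.

The same two lemmas lead to the limiting distribution of the density estimate $f_n(x)$ at points with $0<F(x)<1$. This is obtained if the initial guess $\psi$ equals the true density $f$, and also if $\psi$ and $f$ are any densities that are positive and Lipschitz near $x$.

## 1 Introduction

De Bruin *et al.* [4] estimate a density $f$ by transforming the sample with an initial guess $\psi$, smoothing the sample quantiles with a Bernstein polynomial, and inverting. The main theorem of Albers and Schaafsma [1, Theorem 2.1] says that the derivative $b_n(p)$ of this polynomial is asymptotically normal around the quantile density $b(p)$, with standard error

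$$\frac{b(p)}{\sqrt[4]{4\pi np(1-p)}},$$

when $0<p<1$ and $b'$ is bounded.

Section 2 proves this under a weaker, local condition. As in [1], the spacings are represented by exponential variables, and the Mean Value Theorem is used to replace $b$ by the constant $b(p)$. The work is reduced in two places.

* The replacement is justified one spacing at a time. Each rescaled spacing near $p$ already has an error of smaller order than $n^{-1/4}$, and $b_n(p)$ is just an average of rescaled spacings. The Beta moments and Cauchy–Schwarz estimates of [1] are not needed.
* One elementary integral gives both the variance and the normality. It takes the place of the univariate and bivariate local limit theorems and the verification of Lyapunov's condition.

The argument is uniform near $p$, which makes it useful for $f_n(x)$ too. Theorem 3.1 of [1] gives the limiting distribution of $f_n(x)$ for $\psi=f$, and the case $\psi\ne f$ is left open there. Section 3 treats $\psi=f$ together with all $\psi$ and $f$ that are positive and Lipschitz near $x$. A new argument is needed even for $\psi=f$, because Lemma 3.1 of [1] is incorrect; see the closing Remark. The smoothed estimates $f_n^{(m)}$ of [1] are not considered.

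I know of no earlier proof of the main theorem other than that in [1]. Related limit theorems concern the unweighted average of spacings (Siddiqui [12], Bloch and Gastwirth [3]), kernel estimates (Falk [5]) and local polynomial estimates (Jacobsen and Neumeyer [9]). The last two assume a compactly supported kernel and a bandwidth of larger order than $n^{-1/2}$, so they do not cover $b_n$. Hjort and Petrone [8] derive close relatives of $b_n$ and $f_n$ from a Dirichlet process, and observe that their implicit bandwidth has order $n^{-1/2}$.

The tools used below are classical. For the exponential representation see Pyke [11]. The Fourier estimate is the usual one for lattice distributions (Feller [6, Chapter XV]); for sums of squared binomial probabilities see also Gavrea and Ivan [7]. The handling of a random argument in Section 3 is in the spirit of Anscombe [2]. The asymptotic independence behind it has a known counterpart for a fixed number of spacings (Nagaraja *et al.* [10]).

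## 2 The limiting distribution of $b_n(p)$

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and density $f$, and let $\Psi$ be the distribution function of the guess $\psi$. The variables $Y_j=\Psi(X_j)$ have quantile function $B=\Psi\circ F^{-1}$. Write $Y_{[1]}\le\dots\le Y_{[n]}$ for their order statistics, and put $Y_{[0]}=0$ and $Y_{[n+1]}=1$. The estimates of $B$ and of $b=B'$ are

$$B_n(r)=\sum_{k=0}^{n+1}\binom{n+1}{k}r^k(1-r)^{n+1-k}\,Y_{[k]}$$

and

$$b_n(r)=B_n'(r)=\sum_{k=0}^{n}w_k(r)\,(n+1)(Y_{[k+1]}-Y_{[k]}),\qquad w_k(r)=\binom nk r^k(1-r)^{n-k}.$$

Fix $p\in(0,1)$, and put $q=1-p$ and $\tau^2=1/\sqrt{4\pi pq}$. The only assumption in this section is the following, which certainly holds if $b'$ is bounded.

**(A)** *On some neighbourhood of $p$, the derivative $b=B'$ exists and $|b(u)-b(p)|\le M|u-p|$ for a constant $M$.*

Let $E_0,\dots,E_n$ be independent standard exponential variables, and put $S_k=E_0+\dots+E_{k-1}$ and $U_k=S_k/S_{n+1}$. Then $U_1,\dots,U_n$ are distributed as uniform order statistics, so we may take $Y_{[k]}=B(U_k)$ for $1\le k\le n$. We shall compare $b_n(r)$ with

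$$Z_n(r)=n^{1/4}\sum_{k=0}^n w_k(r)(E_k-1).$$

**Lemma 2.1** *If $r_n\to p$, then $\max_k w_k(r_n)=O(n^{-1/2})$ and $\mathcal L\,Z_n(r_n)\to\mathcal N(0,\tau^2)$.*

**Proof.** The numbers $w_k=w_k(r_n)$ are the Fourier coefficients of $(1-r_n+r_ne^{i\theta})^n$. At $\theta=s/\sqrt n$ this function has modulus

$$g_n(s)=\Big(1-4r_n(1-r_n)\sin^2\frac{s}{2\sqrt n}\Big)^{n/2}\to e^{-pqs^2/2}.$$

Since $|\sin(\theta/2)|\ge|\theta|/\pi$ on $[-\pi,\pi]$, we have $g_n(s)\le e^{-pqs^2/\pi^2}$ for $|s|\le\pi\sqrt n$ and large $n$. Integrating over this range, the coefficient formula, Parseval's identity and dominated convergence give

$$\sqrt n\,\max_k w_k\le\frac1{2\pi}\int g_n=O(1),\qquad \sqrt n\sum_k w_k^2=\frac1{2\pi}\int g_n^2\to\frac1{2\pi}\int_{\mathbb R}e^{-pqs^2}ds=\tau^2 .$$

Thus $c_k=n^{1/4}w_k$ satisfies $\max|c_k|\to0$ and $\sum c_k^2\to\tau^2$. Consequently, for every real $t$,

$$\mathbf E\,e^{itZ_n(r_n)}=\prod_k\frac{e^{-itc_k}}{1-itc_k}=\exp\Big(-\frac{t^2}2\sum_k c_k^2+O\Big(\sum_k|c_k|^3\Big)\Big)\to e^{-t^2\tau^2/2}.\qquad\square$$

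Only indices near $np$ matter. Put

$$I=\{r:|r-p|\le n^{-1/3}\},\qquad J=\{k\in\mathbb Z:|k-np|\le 2n^{2/3}\},$$

with $n$ so large that $I\subset(0,1)$ and $J\subset\{1,\dots,n-1\}$. Hoeffding's inequality, $\mathrm P(|\mathrm{Bin}(m,r)-mr|\ge t)\le2e^{-2t^2/m}$, shows that for large $n$

$$\mathrm P(\mathrm{Bin}(m,r)\notin J)\le 2e^{-n^{1/3}}\qquad(r\in I,\ m\in\{n,n+1\}).\tag{1}$$

**Lemma 2.2** *Under (A),*

$$\sup_{r\in I}\big|n^{1/4}(b_n(r)-b(p))-b(p)Z_n(r)\big|\to0\quad\textit{in probability.}$$

**Proof.** The expression between the bars equals $n^{1/4}\sum_k w_k(r)\delta_k$, where

$$\delta_k=(n+1)(Y_{[k+1]}-Y_{[k]})-b(p)E_k .$$

We have $\max_kE_k=O_P(\log n)$, because $\mathrm P(\max_k E_k>2\log n)\le(n+1)/n^2$. In particular $\max_k|\delta_k|=O_P(n)$. By (1), the terms with $k\notin J$ therefore contribute $o_P(1)$, uniformly in $r\in I$.

Chebyshev's inequality gives $S_k=k+O_P(\sqrt n)$ for the three indices $k=\min J$, $\max J+1$ and $n+1$. Hence $(n+1)/S_{n+1}=1+O_P(n^{-1/2})$, and the whole interval $[U_{\min J},U_{\max J+1}]$ lies within $O_P(n^{-1/3})$ of $p$. With probability tending to 1, (A) applies on this interval. The Mean Value Theorem then provides points $V_k$ in it such that

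$$\delta_k=\Big(b(V_k)\frac{n+1}{S_{n+1}}-b(p)\Big)E_k=O_P(n^{-1/3}\log n)\quad\text{uniformly in }k\in J.$$

This is $o_P(n^{-1/4})$, and the weights $w_k(r)$ are nonnegative with sum 1. $\square$

**Theorem 2.1** *If $0<p<1$ and (A) holds, then*

$$\mathcal L\;n^{1/4}(b_n(p)-b(p))\to\mathcal N\Big(0,\frac{b(p)^2}{\sqrt{4\pi p(1-p)}}\Big).$$

**Proof.** Take $r_n=p$ in Lemma 2.1 and $r=p$ in Lemma 2.2. $\square$

## 3 The limiting distribution of $f_n(x)$

The polynomial $B_n$ increases strictly from 0 to 1 on $[0,1]$. The estimates of $F$ and $f$ are

$$F_n=B_n^{-1}\circ\Psi,\qquad f_n(x)=\frac{\psi(x)}{b_n(F_n(x))}.$$

Now $b_n$ is evaluated at a random point. This does not alter the limit: the point is essentially determined by the $E_k$ with $k\notin J$, whereas $Z_n$ is essentially determined by those with $k\in J$.

**Theorem 3.1** *Let $0<F(x)<1$. Suppose that $\psi=f$, or that $\psi$ and $f$ are positive and Lipschitz on a neighbourhood of $x$. Then*

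$$\mathcal L\;n^{1/4}(f_n(x)-f(x))\to\mathcal N\Big(0,\frac{f(x)^2}{\sqrt{4\pi F(x)(1-F(x))}}\Big).$$

**Proof.** Put $p=F(x)$, $P_n=F_n(x)$ and $h=n^{-3/5}$. In the first case $B(u)=u$. In the second, $b=(\psi/f)\circ F^{-1}$ is Lipschitz near $p$. In both cases (A) holds, $b(p)>0$, $B(p)=\Psi(x)$ and $f(x)=\psi(x)/b(p)$. Hence

$$f_n(x)-f(x)=-\frac{f(x)}{b_n(P_n)}\,\big(b_n(P_n)-b(p)\big),$$

and it is enough to show that $\mathcal L\,n^{1/4}(b_n(P_n)-b(p))\to\mathcal N(0,b(p)^2\tau^2)$.

Lemma 3.1 below supplies a function $R_n$ of $(E_k)_{k\notin J}$ such that $[R_n-h,R_n+h]$ lies in $I$ and contains $P_n$ with probability tending to 1. Form $Z_n^*$ from $Z_n$ by replacing the $E_k$, $k\notin J$, with new independent copies. The process $Z_n^*$ has the same law as $Z_n$ and is independent of $R_n$. By (1), $\sup_I|Z_n-Z_n^*|=o_P(1)$.

Since $w_k'(r)=w_k(r)(k-nr)/(r(1-r))$, the formula for the binomial variance gives

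$$\mathbf E\,Z_n'(r)^2=\sqrt n\sum_kw_k'(r)^2\le\sqrt n\,\max_kw_k(r)\,\frac{n}{r(1-r)}=O(n).$$

This is uniform on $I$, because Lemma 2.1 applies to every sequence $r_n\in I$. Conditioning on $R_n$, we get

$$\mathbf E\int_{R_n-h}^{R_n+h}|(Z_n^*)'(r)|\,dr=O(h\sqrt n)\to0 ,$$

so that $Z_n^*(P_n)-Z_n^*(R_n)=o_P(1)$. Lemma 2.2 now yields

$$n^{1/4}(b_n(P_n)-b(p))=b(p)Z_n^*(R_n)+o_P(1).\tag{2}$$

By Lemma 2.1 again, $\mathbf E\,e^{itZ_n^*(r)}\to e^{-t^2\tau^2/2}$ uniformly in $r\in I$. Conditioning on $R_n$ gives $\mathcal L\,Z_n^*(R_n)\to\mathcal N(0,\tau^2)$, as required. $\square$

**Lemma 3.1** *Under the assumptions of Theorem 3.1 there is a function $R_n$ of $(E_k)_{k\notin J}$ such that $[R_n-h,R_n+h]\subset I$ and $\mathrm P(|P_n-R_n|\le h)\to1$.*

**Proof.** Put $a=\min J$ and $T=|J|+\sum_{k\notin J}E_k$, and define

$$R_n=p+\frac a{n+1}-\frac{S_a}T .$$

Chebyshev's inequality gives $T=n+O_P(\sqrt n)$ and $R_n=p+O_P(n^{-1/2})$. So the event that $[R_n-h,R_n+h]\not\subset I$ has probability tending to 0. On that event we reset $R_n$ to $p$.

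By Kolmogorov's maximal inequality, the partial sums of the $O(n^{2/3})$ variables $E_k-1$, $k\in J$, are uniformly $O_P(n^{1/3})$. Hence, uniformly in $k\in J$,

$$U_k=\frac{S_a+k-a+O_P(n^{1/3})}{T+O_P(n^{1/3})}=p+\frac k{n+1}-R_n+O_P(n^{-2/3}).\tag{3}$$

Here we used $(k-a)/T=(k-a)/(n+1)+O_P(n^{-5/6})$.

Condition (A) implies $|B(u)-B(p)-b(p)(u-p)|\le M(u-p)^2$ near $p$. As $U_k-p=O_P(n^{-1/3})$, it follows that, uniformly in $k\in J$,

$$Y_{[k]}=B(p)+b(p)\Big(\frac k{n+1}-R_n\Big)+O_P(n^{-2/3}).$$

For $k\notin J$ the same equation holds with a bounded error. Average over $k$ with the $\mathrm{Bin}(n+1,r)$ probabilities and use (1). Uniformly in $r\in I$, this gives

$$B_n(r)=B(p)+b(p)(r-R_n)+O_P(n^{-2/3}).$$

Since $b(p)>0$ and $n^{-2/3}=o(h)$, we have $B_n(R_n-h)<B(p)<B_n(R_n+h)$ with probability tending to 1. The lemma follows because $B_n$ is increasing and $B_n(P_n)=\Psi(x)=B(p)$. $\square$

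**Remark.** Lemma 3.1 of [1] asserts that, for $\psi=f$, the difference $b_n(F_n(x))-b_n(F(x))$ is of smaller order than $n^{-1/4}$. Its proof treats $F_n(x)$ as nonrandom and omits a factor $n$ in the exponent of a normal density. Under the assumptions of Theorem 3.1 the difference has exact order $n^{-1/4}$, as we now show. Nothing above depends on this.

Let $r_n=p+v_n/\sqrt n$ with $v_n\to v$. Parseval's identity and the domination used in Lemma 2.1 give

$$\sqrt n\sum_kw_k(r_n)w_k(p)\to\frac1{2\pi}\int_{\mathbb R}e^{ivs-pqs^2}ds=\tau^2e^{-v^2/(4pq)}.$$

The last step of that lemma, with $c_k=n^{1/4}(w_k(r_n)-w_k(p))$, then shows that

$$\mathcal L\,(Z_n(r_n)-Z_n(p))\to\mathcal N\big(0,\,2\tau^2(1-e^{-v^2/(4pq)})\big).$$

From (3) with $k=a$, and the central limit theorem for $S_a$ and $S_{n+1}-S_a$, we get $\mathcal L\,\sqrt n(R_n-p)\to\mathcal N(0,pq)$. By (2) and Lemma 2.2,

$$n^{1/4}\big(b_n(F_n(x))-b_n(F(x))\big)=b(p)\big(Z_n^*(R_n)-Z_n^*(p)\big)+o_P(1).$$

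Conditioning on $R_n$ shows that this converges in law to

$$b(p)\,\tau\,\sqrt{2\big(1-e^{-G_1^2/4}\big)}\;G_2 ,$$

with $G_1,G_2$ independent and standard normal. The limit is almost surely nonzero.
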